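# Adaptive Data Analysis with Light Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples are needed to answer $k$ adaptively chosen linear queries about a light-tailed distribution in arbitrary dimension. For $\sigma$-sub-Gaussian data, an efficient deterministic mechanism attains error $\alpha$ with $O(\sigma^2\log^4 k/\alpha^2)$ samples, even against an unbounded analyst who knows the distribution. Previous dimension-free guarantees require order $\sqrt k$ samples. In particular, for jointly Gaussian statistics with known covariance, we reduce the squared error from $\sigma^2\sqrt k$, which is optimal among mechanisms that add fresh noise, to $\sigma^2\log^4 k$. For tails of order $\exp(-(x/\sigma)^p)$ with $1\le p\le 2$, we show that the sample complexity is $\tilde\Theta(\sigma^2/\alpha^2+k^{1-p/2}\sigma^p/\alpha^p)$. As an application, we find $\epsilon$-stationary points of non-convex risks with jointly sub-Gaussian gradients from $\tilde O(\sigma^2/\epsilon^2)$ samples. Our mechanism winsorizes the differences between independent estimates and remembers each correction.

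## 1 Introduction

A data set is rarely consulted only once. Features are screened, models are tuned, and each question is chosen after seeing earlier answers. This invalidates classical error bars even for Gaussian data [14]. Dwork et al. [7] and Hardt and Ullman [19] formalized the problem as *adaptive data analysis*: a mechanism holding $n$ samples must estimate the population means of $k$ queries chosen one after another. When the queries are fixed in advance, order $\log k$ samples give constant accuracy. For adaptive bounded queries, order $\sqrt k$ samples are necessary [27] and, up to logarithmic factors, sufficient [3]. See [16] for recent work on the dependence on the accuracy.

The distributions behind this lower bound are far from those of classical statistics, so one may hope to do better when the data have light tails. The known results suggest otherwise. For jointly Gaussian statistics of variance $\sigma^2$, Russo and Zou [25] obtain squared error $O(\sigma^2\sqrt k)$ by adding noise to each answer. Wang, Lei and Fienberg [29] prove a matching lower bound for mechanisms of this kind. These results leave open whether a polynomial dependence on $k$ is necessary for *every* mechanism.

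In this paper, we show that it is not. If every linear combination of the queries is sub-Gaussian with respect to a known inner product, then adaptivity costs only a polylogarithmic factor. This covers linear queries about any sub-Gaussian vector, with no bound on its dimension or its mean. We also show that both parts of the assumption are needed. A polynomial dependence on $k$ returns if the tail exponent drops below two, or if the data are Gaussian and the inner product is withheld.

Most mechanisms for adaptive analysis keep the analyst from learning much about the sample. Ours lets the analyst overfit one block of the sample and uses a second block to repair the resulting errors. The repairs expose part of the second block, which a third block repairs in turn. We prove that the number of repairs decreases geometrically along this chain, so $O(\log k)$ blocks are enough.

### 1.1 Our Contributions and Related Work

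**Answering concentrated queries (Section 3).** Theorem 1 shows that Algorithm 1 answers $k$ adaptive queries with
$$n=\tilde O\left(\frac{\sigma^2}{\alpha^2}+k^{1-p/2}\frac{\sigma^p}{\alpha^p}\right)$$
samples when the tail exponent is $p\in[1,2]$. Corollary 1 treats a single observation of a Gaussian process. It is consistent with the lower bound of [29], since our answers are not empirical values plus fresh noise.

Earlier mechanisms adapt to the concentration of individual queries [2, 12], but retain a polynomial dependence on $k$. Logarithmic dependence was known at the price of a polynomial dependence on the dimension [3, 18], for distributions that are dense with respect to a known one [20], and for certain priors when the analyst knows only the prior [10]. A differentially private mechanism cannot match our bound: it needs $\tilde\Omega(\sqrt k)$ samples to release $k$ marginals of a product distribution [5, 9], and such distributions are sub-Gaussian. Our mechanism is also deterministic, whereas for general Boolean queries an unbounded analyst defeats every deterministic mechanism in $O(n\log n)$ rounds [6].

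Several ingredients have precedents. Checking one sample against another is the basis of Thresholdout [8], and we use the description-length method of [4, 8]. Correcting a hypothesis only after a mistake is standard in private query release [17, 18]. Clipping to a window whose width is the concentration radius is used for private mean estimation by Smith [26] and Levy et al. [22]. What is new is the chain of corrections and the proof that its levels are used geometrically less often.

**Non-convex optimization (Section 4).** Foster et al. [13] ask how many samples are needed to find an $\epsilon$-stationary point of a smooth non-convex risk. SGD uses order $\epsilon^{-4}$ samples [15], and variance reduction uses order $\epsilon^{-3}$ when the individual losses are smooth [11]. Both rates are optimal in the number of stochastic gradient queries [1]. For losses whose gradients are jointly sub-Gaussian, Theorem 2 attains $\tilde O(\sigma^2/\epsilon^2)$ samples. The dimension, smoothness and initial suboptimality enter only through logarithms.

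**Lower bounds (Section 5).** Theorem 3 matches Theorem 1 up to logarithmic factors for every $p\in[1,2]$. Theorem 4 shows that Gaussian data with unknown covariance require $\Omega(\sigma\sqrt k/\alpha)$ samples. Both bounds hold for all mechanisms. The proofs use the cumulative scores of interactive fingerprinting codes [27] and an integration by parts in the style of [9]. Instead of removing samples with a high score, we degrade them gradually, at the fastest rate that the tail assumption permits.

## 2 Preliminaries

**Notation.** We write $n$ for the number of samples, $k\ge2$ for the number of queries, $\alpha$ for the accuracy and $\beta\in(0,1)$ for the failure probability. For a distribution $P$ on $\mathcal Z$ and a function $q:\mathcal Z\to\mathbb R$, let $Pq=\mathbb E_{Z\sim P}[q(Z)]$. The letters $c,C$ denote positive numerical constants that may change from line to line. For a real random variable $X$, let
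$$\|X\|_{\psi_p}=\inf\{s>0:\mathbb E\exp(|X/s|^p)\le2\}.$$

A mechanism receives $Z_1,\dots,Z_n$ drawn i.i.d. from $P$. In round $t$, an analyst submits a query $q_t$ and the mechanism returns $a_t\in\mathbb R$. The analyst may know $P$, use randomness and have unlimited computation. It sees the sample only through the answers.

**Definition 1 (Accuracy).** A mechanism is $(\alpha,\beta)$-accurate for $k$ queries over a class of distributions if, for every $P$ in the class and every analyst,
$$\mathbb P\Big(\max_{t\le k}|a_t-Pq_t|>\alpha\Big)\le\beta .$$

### 2.1 Concentration on a space of queries

Let $\mathcal Q$ be a linear space of functions on $\mathcal Z$, with a positive semidefinite inner product $\langle\cdot,\cdot\rangle$ that the mechanism can evaluate. The analyst may ask any $q\in\mathcal Q$ with $\|q\|\le1$.

**Definition 2 (Concentration).** For $p\in[1,2]$, the distribution $P$ is $(\sigma,p)$-concentrated on $\mathcal Q$ if
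$$\|q(Z)-Pq\|_{\psi_p}\le\sigma\|q\|\quad\text{for all }q\in\mathcal Q .$$

The main example is that of *linear queries*, where $\mathcal Z=\mathbb R^d$, $q(z)=v^\top z$ and $\|q\|=\|v\|_2$. Here $p=2$ is the usual definition of a sub-Gaussian vector. It holds with $\sigma=O(1)$ for Gaussians with covariance at most $I_d$ and for product distributions on $[-1,1]^d$. The case $p=1$ includes log-concave distributions with bounded covariance.

Definition 2 concerns one fixed function at a time and does not imply uniform convergence. For $\mathsf N(\theta,I_d)$, the empirical mean has error about $\sqrt{d/n}$ in its worst direction.

We may assume that all queries have norm one. A query with $0<\|q\|<1$ is answered by rescaling, with error $\alpha\|q\|$. A query of norm zero is almost surely constant, so its empirical mean is exact.

## 3 Answering Adaptive Queries under Concentration

We split the sample into $J$ blocks of size $\lfloor n/J\rfloor$ and let $Y_j(q)$ be the average of $q$ on block $j$. Each $Y_j$ is a linear functional on $\mathcal Q$. Algorithm 1 keeps one correction $u_j\in\mathcal Q$ for each pair of consecutive blocks.

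---

**Algorithm 1: WinsorizedCascade$(Y_1,\dots,Y_J,\tau)$**

1. For $j=1,\dots,J-1$, set $D_j=Y_j-Y_{j+1}$ and $u_j=0$. Write $r_j(q)=D_j(q)-\tau\langle u_j,q\rangle$, using the current value of $u_j$.
2. On receiving a query $q_t$ of norm one:
   - For each $j=1,\dots,J-1$: while $|r_j(q_t)|>\tau$, set $u_j\leftarrow u_j+\operatorname{sign}(r_j(q_t))\,q_t$.
   - Return $Y_1(q_t)-\tau\sum_j\langle u_j,q_t\rangle$, rounded to the nearest multiple of $\tau$.

---

We call one iteration of the while loop a *step at level $j$*. Each step moves $r_j(q_t)$ towards zero by $\tau$, so the loop can be evaluated in closed form. The sum of the differences telescopes:
$$Y_1(q_t)-\tau\sum_{j<J}\langle u_j,q_t\rangle=Y_J(q_t)+\sum_{j<J}r_j(q_t).\tag{1}$$
Thus every answer is within $J\tau$ of the estimate from the last block, although it is computed from the first block and the recorded steps.

**Theorem 1.** *Let $p\in[1,2]$ and $\alpha\le\sigma$. Set $J=\lceil\log_2k\rceil+2$ and $\tau=\alpha/(J+1)$. If*
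$$n\ge C\log^3(k)\log(k/\beta)\left(\frac{\sigma^2}{\alpha^2}+k^{1-p/2}\frac{\sigma^p}{\alpha^p}\right),$$
*then Algorithm 1 is $(\alpha,\beta)$-accurate for $k$ queries over all distributions that are $(\sigma,p)$-concentrated on $\mathcal Q$. For linear queries in $\mathbb R^d$, it uses $O(nd)$ arithmetic operations for preprocessing and $O(d\log k)$ per query.*

The full proof is in Appendices A.1 and A.2.

*Proof sketch.* For the analysis we add a last level that compares $Y_J$ with the true mean.If level $j$ takes $m$ steps, then $D_j(u_j)>\tau\sqrt m\,\|u_j\|$. For a fixed $u_j$, this event has probability exponentially small in $m$. On the other hand, given $Y_1,\dots,Y_{j-1}$, the whole interaction is determined by the list of steps at levels $j-1$ and above. Since $D_j$ is independent of those blocks, a union bound shows that level $j$ accounts for at most a quarter of the list.

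These inequalities force geometric decay. The added level therefore takes no steps, and the true mean is never needed. ∎

### 3.1 A single Gaussian observation

In the model of [25, 29], the mechanism observes one Gaussian process $(\phi_i)_{i\in I}$ with unknown mean $\mu$ and covariance $\Sigma$, where $\Sigma(i,i)\le\sigma^2$. The analyst chooses indices $i_1,\dots,i_k$ adaptively. When $\Sigma$ is known, one observation can be split into independent copies by external randomization [21, 24]. Running Algorithm 1 on the copies gives the following result, proved in Appendix A.3.

**Corollary 1.** *If $\Sigma$ is known, there is a mechanism such that, for every $\mu$ and every analyst,*
$$\mathbb E\Big[\max_{t\le k}(a_t-\mu_{i_t})^2\Big]\le C\sigma^2\log^4k .$$

For example, consider fixed-design regression with $y\sim\mathsf N(f^*,\sigma^2I_n)$. Up to a term that does not depend on $f$, the risk $\|f-f^*\|_2^2/n$ equals $(\|f\|_2^2-2f^\top f^*)/n$. Corollary 1 therefore estimates all risk differences among $k$ adaptively proposed predictors with $\|f\|_2^2\le n$ to within $O(\sigma\log^2k/\sqrt n)$.

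### 3.2 Vector-valued queries

**Corollary 2.** *Suppose that each of $T$ adaptive queries is a vector $(q^1,\dots,q^d)\in\mathcal Q^d$ with $\sum_i\|q^i\|^2\le1$. Under the conditions of Theorem 1 with $k=dT$, all answers have Euclidean error at most $\alpha$ with probability at least $1-\beta$.*

*Proof.* Answer the coordinates one at a time. The error in coordinate $i$ is at most $\alpha\|q^i\|$. ∎

## 4 Non-Convex Optimization with Reused Samples

Let $F(x)=\mathbb E_P[\ell(x;Z)]$ for $x\in\mathbb R^d$, with $\nabla F(x)=\mathbb E_P[\nabla\ell(x;Z)]$. We assume that $\nabla F$ is $H$-Lipschitz and that $F(x_0)-\inf F\le\Delta$. The individual losses need not be convex or have Lipschitz gradients.

**Assumption 1.** The distribution $P$ is $(\sigma,2)$-concentrated on $\mathcal Q$. For every $x$, the partial derivatives $\partial_i\ell(x;\cdot)$ belong to $\mathcal Q$ and satisfy $\sum_i\|\partial_i\ell(x;\cdot)\|^2\le1$.

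As an example, take nonlinear least squares, $\ell(x;z)=\frac12\|z-G(x)\|_2^2$. Suppose that $Z$ is an $s$-sub-Gaussian vector and that the Jacobian of $G$ has Frobenius norm at most $B$. Let $\mathcal Q$ consist of the affine functions $b+v^\top z$, with norm $\|v\|_2/B$. Then Assumption 1 holds with $\sigma=sB$. For isotropic Gaussian noise, $\sigma^2$ is the usual bound on the variance of a stochastic gradient, up to a constant.

---

**Algorithm 2: Gradient descent on one sample**

1. Set $T=\lceil11H\Delta/\epsilon^2\rceil+1$. Initialize the mechanism of Corollary 2 with $\alpha=\epsilon/4$.
2. For $t=0,\dots,T-1$:
   - Let $g_t$ be the answer to the query $\nabla\ell(x_t;\cdot)$.
   - If $\|g_t\|_2\le3\epsilon/4$, return $x_t$. Otherwise set $x_{t+1}=x_t-g_t/H$.

---

**Theorem 2.** *Suppose that Assumption 1 holds, $\epsilon\le\sigma$, and*
$$n\ge C\,\frac{\sigma^2}{\epsilon^2}\log^3(dT)\log(dT/\beta).$$
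*With probability at least $1-\beta$, Algorithm 2 returns a point $x$ with $\|\nabla F(x)\|_2\le\epsilon$.*

We give the proof in Appendix B. Up to logarithmic factors, the whole trajectory costs as many samples as estimating one gradient. By comparison, covering arguments for gradients [23] pay $d$ times the squared sub-Gaussian parameter of the worst direction, which can be of order $d\sigma^2$ here.

## 5 Lower Bounds

We first show that the dependence on the tail exponent in Theorem 1 is correct.

**Theorem 3 (Heavier tails).** *Let $p\in[1,2]$ and $\alpha\le\sigma/20$. For all $n$ and $k$ there is a dimension $d$ with the following property. If a mechanism with $n$ samples is $(\alpha,1/3)$-accurate for $k$ linear queries over all $(\sigma,p)$-concentrated distributions on $\mathbb R^d$, then*
$$n\ge c\left(\frac{\sigma^2}{\alpha^2}+\frac{k^{1-p/2}}{\log^2k}\cdot\frac{\sigma^p}{\alpha^p}\right).$$

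Next we show that Gaussian tails do not help without knowledge of the inner product.

**Theorem 4 (Unknown covariance).** *Let $\alpha\le\sigma/2$. For all $n$ and $k$ there is a dimension $d$ with the following property. If a mechanism with $n$ samples is $(\alpha,1/3)$-accurate for $k$ coordinate queries over all Gaussian distributions on $\mathbb R^d$ whose coordinates have variance at most $\sigma^2$, then $n\ge c\sigma\sqrt k/\alpha$.*

Both proofs are in Appendix C.

*Proof sketch.* The analyst assigns each possible data point a score $S$, which correlates its noise with the errors of the earlier answers. In the population, $S$ is a centered Gaussian with variance at most one. On the sample, accurate answers force the scores to drift upwards.

For Theorem 3, the next query has noise level $(1+S^2)^{1/p-1/2}$ on a point with score $S$. The product of this level and a Gaussian has tail exponent $p$. As the sample becomes noisier, accurate answers force its scores to drift faster. If $n$ is too small, they exceed what any of the analyst's $2^k$ possible histories can produce.

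For Theorem 4, the next query contains an unknown multiple of $S$. The mechanism then cannot make the sum of the scores large without also making their sum of squares large, and the unknown coefficient prevents the latter. ∎

## Discussion

For linear queries, the cost of adaptivity moves continuously from $\sqrt k$ to $\operatorname{polylog}k$ as the tails move from sub-exponential to sub-Gaussian. Our bounds are tight only up to logarithmic factors. In the sub-Gaussian case, the factor multiplying $\sigma^2/\alpha^2$ lies between the non-adaptive $\log k$ and our $\log^4k$, and we do not know whether adaptivity has any cost beyond a constant. Our lower bounds also use a very large dimension. Finding the smallest dimension in which they hold remains open.

## Appendix A Proofs for Section 3

### A.1 Analysis of the cascade

We analyze Algorithm 1 for arbitrary independent estimates.

**Proposition 1.** *Let $J=\lceil\log_2k\rceil+2$ and $\Lambda=4\log(8J^2k/\beta)$. Let $\mu$ be a fixed linear functional on $\mathcal Q$, and let $Y_1,\dots,Y_J$ be independent random linear functionals. Suppose that for every $j$, every $u\in\mathcal Q$ and every $m\in\{1,\dots,k\}$,*
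$$\mathbb P\Big(|Y_j(u)-\mu(u)|>\tfrac12\tau\sqrt m\,\|u\|\Big)\le\tfrac12e^{-\Lambda m}.\tag{2}$$
*Then, for every analyst, with probability at least $1-\beta$ all $k$ answers satisfy $|a_t-\mu(q_t)|\le(J+1)\tau$.*

*Proof.* Condition on the analyst's randomness, so that each query is a fixed function of the earlier answers. The answers lie in $\tau\mathbb Z$, so only countably many queries can arise.

**An ideal mechanism.** Add to Algorithm 1 a level $J$ with $D_J=Y_J-\mu$, and include $u_J$ in the sum that defines the answer. As in (1), the answer before rounding equals $\mu(q_t)+\sum_{j\le J}r_j(q_t)$. The ideal mechanism therefore always satisfies
$$|a_t-\mu(q_t)|\le(J+\tfrac12)\tau.\tag{3}$$
If level $J$ takes no steps, the ideal and real interactions coincide. In the ideal interaction, let $m_j$ be the total number of steps at level $j$, and put $M_j=\sum_{i\ge j}m_i$. It suffices to prove that $\mathbb P(m_J>0)\le\beta$.

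**Steps certify a large deviation.** Consider a step at level $j$ that changes $u$ to $u'=u+sq$, where $s\in\{\pm1\}$ and $\|q\|=1$. The loop condition gives
$$D_j(sq)>\tau+\tau\langle u,sq\rangle=\frac\tau2\big(1+\|u'\|^2-\|u\|^2\big).$$
Summing over the first $m\ge1$ steps at this level, the resulting correction $u$ satisfies
$$D_j(u)>\frac\tau2\big(m+\|u\|^2\big)\ge\tau\sqrt m\,\|u\|.\tag{4}$$
In contrast, for a fixed $u\in\mathcal Q$ and $1\le m\le k$, condition (2) implies
$$\mathbb P\big(D_j(u)>\tau\sqrt m\,\|u\|\big)\le e^{-\Lambda m}.\tag{5}$$

**Every level takes fewer than $k$ steps.** By (3), each answer has at most $2J+2\le4J$ possible values given the earlier answers. Hence the query sequence belongs to a fixed collection of at most $(4J)^k$ sequences.

Given such a sequence, the correction after the first $k$ steps at level $j$ is determined by the round and sign of each step. There are at most $(2k)^k$ choices. By (4), (5) and a union bound,
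$$\mathbb P(m_j\ge k)\le\big(8Jk\,e^{-\Lambda}\big)^k\le\frac{\beta}{2J}.\tag{6}$$

**Level $j$ takes at most $M_{j-1}/4$ steps.** Fix $2\le j\le J$ and condition on $Y_1,\dots,Y_{j-1}$. This does not change the law of $D_j$.

Call a finite list of triples (level, round, sign), with all levels at least $j-1$, a *record*. There are at most $(2Jk)^M$ records of length $M$. Each record determines an interaction, one round at a time, as follows.

- The query is computed from the earlier answers.
- The steps at each level $i\le j-2$ are computed from $D_i=Y_i-Y_{i+1}$, which the conditioning fixes.
- The steps at levels $j-1$ and above are read from the record.
- The answer is computed from $Y_1$ and the corrections.

In particular, each record determines a fixed final value of $u_j$. The record of the steps actually taken has length $M_{j-1}$ and reproduces the ideal interaction.

Apply (5) to every record of length $M$ whose number $m$ of level-$j$ entries satisfies $M/4<m<k$. Together with (4), this gives
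$$\mathbb P\big(M_{j-1}/4<m_j<k\big)\le\sum_{M\ge1}\big(2Jk\,e^{-\Lambda/4}\big)^M=\sum_{M\ge1}\Big(\frac\beta{4J}\Big)^M\le\frac\beta{2J}.\tag{7}$$

**Geometric decay.** By (6) and (7), with probability at least $1-\beta$ we have $m_j<k$ for all $j$, and $m_j\le M_{j-1}/4$ for all $j\ge2$.

On this event, we show by backward induction that $M_j\le M_{j-1}/2$ for $2\le j\le J+1$. This holds for $j=J+1$ because $M_{J+1}=0$. If it holds for $j+1$, then
$$M_j=m_j+M_{j+1}\le\tfrac14M_{j-1}+\tfrac12M_j,$$
which proves it for $j$.

Finally, $M_1=m_1+M_2\le m_1+M_1/2$, so $M_1<2k$. Therefore
$$m_J=M_J\le2^{1-J}M_1<2^{2-J}k\le1,$$
and $m_J=0$. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent and centered, with $\|X_i\|_{\psi_p}\le1$ for some $p\in[1,2]$. Their average $\bar X$ satisfies*
$$\mathbb P(|\bar X|\ge x)\le2\exp\big(-cN\min\{x^2,x^p\}\big).$$

*Proof.* For $x\ge2$, convexity and Markov's inequality give
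$$\mathbb P(|\bar X|\ge x)\le\mathbb P\Big(\sum_i|X_i|^p\ge Nx^p\Big)\le2^Ne^{-Nx^p}\le e^{-Nx^p/2}.$$
For $x\le2$, note that $\mathbb Ee^{|X_i|}\le2e$, so $\|X_i\|_{\psi_1}\le C$. Bernstein's inequality for sub-exponential variables [28, Theorem 2.8.1] bounds the probability by $2\exp(-cN\min\{x^2,x\})\le2\exp(-cNx^2/2)$. ∎

Take $\mu(q)=Pq$ and $N=\lfloor n/J\rfloor$. If $\|u\|=0$, the probability in (2) is zero. Otherwise, use Lemma 1 and the inequality $m^{p/2}\ge mk^{p/2-1}$ for $m\le k$. They bound this probability by
$$2\exp\left(-cNm\min\Big\{\frac{\tau^2}{\sigma^2},\;k^{p/2-1}\frac{\tau^p}{\sigma^p}\Big\}\right).$$
Hence (2) holds when
$$N\ge C\Lambda\left(\frac{\sigma^2}{\tau^2}+k^{1-p/2}\frac{\sigma^p}{\tau^p}\right).$$
This follows from the assumption on $n$, because $\tau=\alpha/(J+1)$, $J\le C\log k$ and $\Lambda\le C\log(k/\beta)$. Proposition 1 now gives accuracy.

For linear queries, the mechanism stores $O(J)$ vectors in $\mathbb R^d$. Each query requires $O(J)$ inner products and vector updates. ∎

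### A.3 Proof of Corollary 1

Let $\mathcal Q$ be the space of finite linear combinations of indices, with inner product given by $\Sigma/\sigma^2$. Extend $\phi$ and $\mu$ linearly. Draw independent centered Gaussian processes $W_1,\dots,W_J$ with covariance $\Sigma$; their values can be sampled as the queries arrive. Let $\bar W$ be their average, and set
$$Y_j=\phi+\sqrt J\,(W_j-\bar W).$$
The cross-covariance of $Y_i$ and $Y_j$ is
$$\Sigma+J\big(\mathbf 1\{i=j\}-1/J\big)\Sigma=J\,\mathbf 1\{i=j\}\,\Sigma .$$
So the $Y_j$ are independent, and $Y_j(u)-\mu(u)\sim\mathsf N(0,J\sigma^2\|u\|^2)$.

Set $\beta=k^{-2}$ and $\tau=4\sigma\sqrt{J\Lambda}$. The probability in (2) is at most $2e^{-2\Lambda m}\le\frac12e^{-\Lambda m}$. By Proposition 1, every error is at most $(J+1)\tau$ outside an event $\mathcal B$ of probability at most $k^{-2}$.

It remains to control the errors on $\mathcal B$. By (1), the error in round $t$ is always at most $|(Y_J-\mu)(q_t)|+J\tau$. Apply Gram–Schmidt orthonormalization to the queries as they arrive. Each query depends on the processes only through their values on earlier queries. Conditionally on those values, the value of $Y_J-\mu$ on a new basis vector is therefore $\mathsf N(0,J\sigma^2)$.

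It follows that $\max_t(Y_J-\mu)(q_t)^2\le J\sigma^2\chi$, where $\chi$ is a sum of at most $k$ squares of independent standard normals. Since $\mathbb E\chi^2\le3k^2$, Cauchy–Schwarz gives $\mathbb E[\chi\mathbf 1_{\mathcal B}]\le\sqrt3$. Altogether,
$$\mathbb E\Big[\max_t(a_t-\mu_{i_t})^2\Big]\le3(J+1)^2\tau^2+2\sqrt3\,J\sigma^2\le C\sigma^2\log^4k.\qquad∎$$

## Appendix B Proof of Theorem 2

By Corollary 2, with probability at least $1-\beta$ we have $\|g_t-\nabla F(x_t)\|_2\le\epsilon/4$ in every round. On this event, any returned point has gradient norm at most $\epsilon$.

If the algorithm does not stop in round $t$, then $\|\nabla F(x_t)\|_2>\epsilon/2$. Smoothness gives
$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|_2^2-\|g_t-\nabla F(x_t)\|_2^2}{2H}\le F(x_t)-\frac{3\epsilon^2}{32H}.$$
Since $3T\epsilon^2/(32H)>\Delta$, this cannot happen in all $T$ rounds. ∎

## Appendix C Proofs for Section 5

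### C.1 The hard distributions and the analyst

Fix $\alpha\le1$ and a large integer $L$. A *node* is a string $h$ of fewer than $k$ signs, and its *ancestors* are its proper prefixes. The coordinates of a data point are indexed by pairs $(h,l)$ with $l\in[L]$. We call the $L$ coordinates belonging to $h$ its *bank*.

Independently for each node, draw a mean $\theta_h\sim\mathsf N(0,\nu^2)$ with $\nu=12\alpha$, a coefficient $\eta_h$, and a uniform position $l_h\in[L]$. These choices define a distribution $P$.

To sample $Z\sim P$, draw independent standard normals $g_h$, one for each node. Define scores on strings of length at most $k$ by
$$S_\emptyset=0,\qquad S_{he}=S_h+\frac{e\,g_h}{\sqrt k}\quad(e=\pm1),$$
and set
$$Z_{h,l_h}=\theta_h+\eta_hS_h+R(S_h)\,g_h .$$
All other coordinates are independent standard normals. For each fixed $h$, the score $S_h$ has law $\mathsf N(0,|h|/k)$ and is independent of $g_h$. In particular, $\mathbb E_P[Z_{h,l_h}]=\theta_h$.

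We use two families of such distributions.

- **Family A:** $\eta_h=0$ and $R(s)=(1+s^2)^\gamma$, where $\gamma=1/p-1/2\in[0,1/2]$.
- **Family B:** $R\equiv1$, and $\eta_h$ has density $\rho(\eta)=1-|\eta|$ on $[-1,1]$.

Every distribution in family B is Gaussian, with coordinate variances at most $2$.

**Lemma 2.** *Every distribution in family A is $(20,p)$-concentrated for linear queries.*

*Proof.* Fix a unit vector $v$. Order the coordinates by the depth of their nodes, and write
$$X=v^\top(Z-\mathbb EZ)=\sum_bv_bR(s_b)\xi_b .$$
Here the $\xi_b$ are independent standard normals. Each $s_b$ is either zero or a score, and is determined by earlier normals. Put
$$V=\sum_bv_b^2R(s_b)^2,\qquad A=\sum_bv_b^2(1+s_b^2).$$
Jensen's inequality gives $V\le A^{2\gamma}$ and $\mathbb Ee^{A/4}\le e^{1/4}\sqrt2\le2$.

Successive conditioning gives $\mathbb E\exp(\lambda X-\lambda^2V/2)=1$ for every $\lambda$. Hence
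$$\mathbb P(|X|\ge x,\ V\le w)\le2e^{-x^2/(2w)}.$$
Take $w=x^{2-p}=(x^p)^{2\gamma}$. Since $V>w$ implies $A>x^p$,
$$\mathbb P(|X|\ge x)\le2e^{-x^p/2}+2e^{-x^p/4}\le4e^{-x^p/4}.$$
Integrating this tail bound yields $\mathbb E\exp(|X|^p/20)\le2$. ∎

**The analyst.** Start at $h_0=\emptyset$. In round $t$, query the coordinate $(h_{t-1},l_{h_{t-1}})$. After receiving $a_t$, draw $U_t$ uniformly from $[-\alpha,\alpha]$ and set
$$e_t=\operatorname{sign}(a_t-\theta_{h_{t-1}}+U_t),\qquad h_t=h_{t-1}e_t .$$
Let $\mathbf g_t,\mathbf S_t\in\mathbb R^n$ collect the values of $g_{h_{t-1}}$ and $S_{h_t}$ on the $n$ sample points. Then
$$\mathbf S_t=\mathbf S_{t-1}+e_t\mathbf g_t/\sqrt k .$$
From now on, expectations also average over the random choice of $P$.

**Lemma 3.** *For every mechanism, $\mathbb E\|\mathbf S_k\|_2^2\le3k+2n$ and $\mathbb E\sum_t\|\mathbf g_t\|_2^2\le5nk$.*

*Proof.* A chi-squared variable $X$ with $m$ degrees of freedom satisfies $\mathbb Ee^{X/4}=2^{m/2}$. By Jensen's inequality, the maximum of $2^k$ such variables has expectation at most $4\log(2^{k+m/2})\le3k+2m$. Along each of the $2^k$ fixed paths, the two quantities in the lemma are chi-squared with $n$ and $nk$ degrees of freedom. ∎

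### C.2 Accuracy forces the scores to drift

**Lemma 4.** *Let $L$ be sufficiently large in terms of $n,k,\alpha,p$. Suppose that a mechanism is $(\alpha,1/3)$-accurate over one of the two families. Then, for that family and every $t\le k$,*
$$\mathbb E\Big[e_t\sum_{i=1}^n\frac{\mathbf g_{t,i}}{R(\mathbf S_{t-1,i})}\Big]\ge\frac1{2\alpha}.\tag{8}$$
*For family B, we also have*
$$\mathbb E\big[e_t\,\mathbf S_{t-1}^\top\mathbf g_t\big]\le3.\tag{9}$$

*Proof.* Below, $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly over mechanisms.

Fix a node $h$ of length $t-1$ and let $E_h=\{h_{t-1}=h\}$. Let $\mathcal W_h$ consist of the following variables:

- the sample, the mechanism's randomness and $U_1,\dots,U_t$;
- all means and coefficients;
- the positions of $h$ and its ancestors, and their normals on the sample.

The event $E_h$ is determined by $\mathcal W_h$. On this event, so are the first $t$ rounds of the interaction. Let $\mathbb Q_h$ be the law of $\mathcal W_h$ when the banks of all strict descendants of $h$ are replaced by independent standard normals.

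**The descendants' banks reveal nothing in the limit.** We claim that $\mathbb Q_h$ is within total variation distance $o(1)$ of the true law of $\mathcal W_h$.

Replace the banks one at a time, deepest first. When we reach a node $h'$, its position and normals affect only its own bank. Condition on all means and coefficients, and on the normals of its ancestors. The bank is then an $n\times L$ matrix with independent $\mathsf N(0,I_n)$ columns, except for one uniformly placed column. That column has a density $f$ with respect to $\mathsf N(0,I_n)$, and $f$ does not depend on $L$.

The likelihood ratio of the bank against independent standard normals is thus
$$\frac1L\sum_{l=1}^Lf(\text{column }l).$$
By the law of large numbers, this converges to one in mean. Bounded convergence removes the conditioning. The number of banks does not depend on $L$, so the claim follows.

**Integration by parts.** Under $\mathbb Q_h$, condition on everything in $\mathcal W_h$ except $\theta_h$, $\eta_h$, $U_t$ and the normals of $h$. This determines whether $E_h$ occurs. On $E_h$, it also fixes the answer $a_t$, the scores $s=\mathbf S_{t-1}$ and the queried column $z\in\mathbb R^n$.

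The conditional law of $(\theta_h,\eta_h)$ is proportional to its prior times $\exp(-\|\mathbf g_t\|_2^2/2)$, where
$$\mathbf g_{t,i}=\frac{z_i-\theta_h-\eta_hs_i}{R(s_i)}.$$
The derivative of the log-density in $\theta_h$ is $\sum_i\mathbf g_{t,i}/R(s_i)-\theta_h/\nu^2$. The average of $e_t$ over $U_t$ is $(a_t-\theta_h)/\alpha$, clipped to $[-1,1]$. Integration by parts therefore gives
$$\mathbb E_{\mathbb Q_h}\Big[\mathbf 1_{E_h}e_t\Big(\sum_i\frac{\mathbf g_{t,i}}{R(s_i)}-\frac{\theta_h}{\nu^2}\Big)\Big]=\frac1\alpha\,\mathbb Q_h\big(E_h,\ |a_t-\theta_h|\le\alpha\big).\tag{10}$$

In family B, the derivative of the log-density in $\eta_h$ is $s^\top\mathbf g_t+(\rho'/\rho)(\eta_h)$. The density vanishes at $\eta_h=\pm1$, and the average of $e_t$ does not depend on $\eta_h$. Hence
$$\mathbb E_{\mathbb Q_h}\Big[\mathbf 1_{E_h}e_t\Big(s^\top\mathbf g_t+\frac{\rho'}{\rho}(\eta_h)\Big)\Big]=0.\tag{11}$$

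The integrands are dominated by integrable functions of the mean, coefficient, scores and normals at $h$. The joint law of these variables is the same under both measures and does not depend on $L$. By the claim, (10) and (11) therefore hold under the true law up to $o(1)$.

**The prior terms.** Suppose that $h$ has a parent $h^-$. Under $\mathbb Q_{h^-}$, the event $E_h$ is independent of $(\theta_h,\eta_h)$, since these parameters affect neither the sample nor the earlier rounds. If $h$ is the root, then $E_h$ always occurs. In both cases,
$$\mathbb E\big[\mathbf 1_{E_h}|\theta_h|/\nu^2\big]\le\mathbb P(E_h)/\nu+o(1).$$
In family B, since $\int|\rho'|=2$, the same argument gives
$$\mathbb E\big[\mathbf 1_{E_h}|(\rho'/\rho)(\eta_h)|\big]\le2\,\mathbb P(E_h)+o(1).$$

Now sum over all nodes of length $t-1$. By accuracy, the left side of (8) is at least
$$\frac2{3\alpha}-\frac1{12\alpha}-o(1),$$
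and the left side of (9) is at most $2+o(1)$. Both bounds follow for large $L$. ∎

### C.3 Proof of Theorem 3

By rescaling, assume that $\sigma=20$ and $\alpha\le1$. A single accurate answer distinguishes $\mathsf N(2\alpha,1)$ from $\mathsf N(-2\alpha,1)$, so Pinsker's inequality gives $n\ge c/\alpha^2$.

If $k\alpha^2<1$, then $k^{1-p/2}\alpha^{-p}\le\alpha^{-2}$ and we are done. If $k\alpha^2\ge1$, then $k^{1-p/2}\alpha^{-p}\le k$. We may therefore assume that $n<k$.

By Lemma 2, the mechanism is accurate over family A. Define
$$\Phi(s)=\int_0^s\frac{dx}{R(x)} .$$
Then $|\Phi''(s)|=2\gamma|s|(1+s^2)^{-\gamma-1}\le1/2$. Taylor's theorem, applied in each round, gives
$$\sum_i\Phi(\mathbf S_{k,i})\ge\frac1{\sqrt k}\sum_te_t\sum_i\frac{\mathbf g_{t,i}}{R(\mathbf S_{t-1,i})}-\frac1{4k}\sum_t\|\mathbf g_t\|_2^2 .$$
By Lemmas 3 and 4,
$$\mathbb E\sum_i\Phi(\mathbf S_{k,i})\ge\frac{\sqrt k}{2\alpha}-\frac{5n}4.\tag{12}$$

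For an upper bound, note that $\Phi(s)\le\Phi(|s|)$, and that $\Phi$ is increasing and concave on $[0,\infty)$. By Jensen's inequality and Lemma 3, the left side of (12) is at most $n\Phi(b)$, where $b=\sqrt{3k/n+2}$. Moreover,
$$\Phi(b)\le(1+b^2)^{1-1/p}\int_0^b\frac{dx}{\sqrt{1+x^2}}\le C\,(k/n)^{1-1/p}\log k .$$
Since $n\le n^{1/p}k^{1-1/p}$, combining these bounds yields
$$\frac{\sqrt k}{\alpha}\le C\,n^{1/p}k^{1-1/p}\log k .$$
Rearranging and using $p\le2$, we obtain $n\ge c\,k^{1-p/2}\alpha^{-p}/\log^2k$. ∎

### C.4 Proof of Theorem 4

By rescaling, assume that $\sigma=\sqrt2$, so that $\alpha\le1$. The mechanism is accurate over family B. Summing (8) over the rounds gives
$$\mathbb E\sum_i\mathbf S_{k,i}\ge\frac{\sqrt k}{2\alpha}.$$
On the other hand, (9) and Lemma 3 give
$$\mathbb E\|\mathbf S_k\|_2^2=\sum_t\mathbb E\Big[\frac{2e_t\,\mathbf S_{t-1}^\top\mathbf g_t}{\sqrt k}+\frac{\|\mathbf g_t\|_2^2}{k}\Big]\le6\sqrt k+5n .$$
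By Cauchy–Schwarz,
$$\frac k{4\alpha^2}\le n\big(6\sqrt k+5n\big).$$
Thus either $n\ge\sqrt k/(48\alpha^2)$ or $n\ge\sqrt k/(7\alpha)$. Since $\alpha\le1$, both cases give $n\ge\sqrt k/(48\alpha)$. ∎
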